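# MYOPIC AND STAY-WITH-A-WINNER RULES FOR MANY NEGATIVELY CORRELATED ARMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* A bandit with $k$ dependent arms, each either good or bad, is considered. For Poisson and compound Poisson arms that are negatively correlated under every posterior, the myopic strategy is shown to maximize the number of successes stochastically, at all horizons simultaneously. No symmetry of the prior is assumed. The same conclusion holds for every prior on three arms, for every Markov chain prior and for independent groups of such arms. It fails for a Markov tree on four arms. The optimal distribution is obtained explicitly from a deterministic convex program. For Bernoulli arms with any of these priors, a single stay-with-a-winner strategy given $n+2k-2$ trials stochastically dominates every strategy given $n$ trials, for every $n$.

## 1. Introduction

Berry (1972) proved the stay-with-a-winner rule for two independent Bernoulli arms. Kolonko and Benzing (1985) and Samaranayake (1992) proved it for two arms whose covariance is nonpositive under every posterior. These results leave open which arm to select initially or after a failure, and they do not cover more than two arms. This paper shows that, when the arms are of two known types, the same covariance condition determines an entire optimal strategy for any number of arms. The result is exact in continuous time. For Bernoulli trials it holds up to an additive constant that depends only on $k$.

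The closest earlier results rest on symmetry or independence. Feldman (1962) showed that the myopic strategy is optimal for one good and one bad arm; see also Kelley (1974). Rodman (1978) extended this to $k$ arms of which exactly one differs from the others. Presman and Sonin (1990) developed the Poisson version of these problems. Banks and Sundaram (1992) treated independent arms of two types under geometric discounting. Optimality in the stochastic order was conjectured for Rodman's Bernoulli model by Nouiehed and Ross (2018) and proved for two arms by Chen, Lin and Zhang (2022).

In the models of Feldman, Rodman, and Banks and Sundaram, two arms with the same chance of being good are interchangeable. Under the priors considered here they are not: one may be very informative about the remaining arms and the other not at all. The main result, Theorem 5.1, says that this information never justifies using an arm with a smaller chance of being good.

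The model is as follows. Let $g=(g_1,\dots,g_k)\in\{0,1\}^k$ have prior $G$, where $g_i=1$ means that arm $i$ is good. Let $\nu_0,\nu_1$ be finite nonzero measures on $\{1,2,\dots\}$ with
$$\nu_1(m)=e^{um}\nu_0(m),\qquad u>0.$$
A strategy $\pi$ is a process $\pi(t)$, predictable from the observations, with values in the simplex $\Sigma=\{\eta\ge0:\sum\eta_i=1\}$. Given $g$, arm $i$ yields a batch of $m$ successes at rate $\pi_i(t)\nu_{g_i}(m)$. Poisson arms are the case in which all batches have size one. Except in Section 6, time is scaled so that the total masses satisfy $|\nu_1|-|\nu_0|=1$.

Let $S_i(t)$ count the successes on arm $i$, and put
$$S(t)=\sum_i S_i(t),\qquad T_i(t)=\int_0^t\pi_i(t')\,dt',\qquad X_i(t)=uS_i(t)-T_i(t).$$
For $x\in\mathbb R^k$ define
$$Z(x)=\sum_gG(g)e^{x\cdot g},\qquad G_x(g)=\frac{G(g)e^{x\cdot g}}{Z(x)},\qquad p_i(x)=G_x(g_i=1).$$
Let $Q$ be the law of the observations when all arms are bad. Up to time $t$, the likelihood ratio of $g$ with respect to $Q$ is $e^{X(t)\cdot g}$. Hence the posterior is $G_{X(t)}$, and the law of the observations under $G$ has density $Z(X(t))$ with respect to $Q$.

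Arm $i$ is a *leader* at $x$ if $p_i(x)=\max_jp_j(x)$. A strategy is *myopic* if, at almost every $t$, it uses only leaders at $X(t)$. Such strategies exist. Between batches one solves
$$\dot x\in-\operatorname{conv}\{e_i: i\text{ is a leader at }x\},$$
where $e_i$ is the $i$th unit vector. The right side is bounded and upper semicontinuous with compact convex values. Thus solutions exist, and the solution sets are compact and upper semicontinuous in the starting point [Aubin and Cellina (1984), Chapter 2], so they admit a measurable selection.

Section 2 associates a deterministic search problem with $G$. Section 3 derives its monotonicity properties from covariance conditions. Section 4 gives an exact formula for the loss incurred by any strategy, and Section 5 proves the main theorem. Bernoulli arms are treated in Section 6.

## 2. The search function of a prior distribution

The first definition gives the main class of priors.

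**DEFINITION 2.1.** The prior $G$ is *negatively correlated* if $\operatorname{Cov}(g_i,g_j\mid G_x)\le0$ for all $i\ne j$ and all $x\in\mathbb R^k$.

Every $G_x$ is a possible posterior, so this is Definition 2.2 of Samaranayake (1992) imposed on all pairs at all stages. It is also known as the Rayleigh property. Examples include independent arms conditioned on the number of good ones, determinantal distributions and weighted random spanning trees; see Borcea, Brändén and Liggett (2009).

The next lemma shows that a myopic strategy may always stay with a winner.

**LEMMA 2.1.** *If $j$ is a leader at $x$ and $y>0$, then the leaders at $x+ye_j$ are exactly the arms $i$ with $G(g_i=g_j)=1$.*

PROOF. We have
$$Z(x)[p_j(x)-p_i(x)]=\sum_{g_j=1,\,g_i=0}G(g)e^{x\cdot g}-\sum_{g_j=0,\,g_i=1}G(g)e^{x\cdot g}.$$
Adding $ye_j$ multiplies the first sum by $e^y$ and leaves the second unchanged. The first sum is at least the second, so it is positive unless $G(g_i=g_j)=1$. □

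For $s>0$ define the *search function*
$$\varphi(s,x)=\min_{\eta\in\Sigma}Z(x-s\eta). \tag{2.1}$$
Suppose a strategy allocates the times $s\eta$ during $[0,s]$ if no success occurs. Under the prior $G_x$,
$$P(S(s)=0)=e^{-|\nu_0|s}Z(x-s\eta)/Z(x). \tag{2.2}$$
So (2.1) is the problem of obtaining at least one success by time $s$.

By strict convexity of the exponential, all minimizers $\eta$ give the same random variable $\eta\cdot g$ under $G$. They therefore give the same values
$$\bar p_j(s,x)=p_j(x-s\eta),\qquad \bar p(s,x)=\max_j\bar p_j(s,x).$$
By compactness of $\Sigma$, these values and $\varphi$ are continuous in $(s,x,G)$. The Kuhn–Tucker conditions say that $\eta$ is a minimizer if and only if it is supported on leaders at $x-s\eta$. Since the gradient of $Z(x-s\eta)$ in $(s,x)$ is the same at all minimizers, the envelope theorem shows that $\varphi$ is continuously differentiable, with
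$$\partial_s\varphi=-\bar p\,\varphi,\qquad \partial_j\varphi=\bar p_j\,\varphi .$$
Here $\partial_j=\partial/\partial x_j$. Put
$$\psi_j=-\partial_s\varphi-\partial_j\varphi=(\bar p-\bar p_j)\varphi. \tag{2.3}$$
Then $0\le\psi_j\le\varphi\le Z$.

**DEFINITION 2.2.** The prior $G$ is *orderly* if, for all $s>0$, $x$ and $j$:

(O1) $\psi_j(s,x)=0$ whenever $j$ is a leader at $x$;

(O2) $e^{-y}\psi_j(s,x+ye_j)$ is nonincreasing in $y$.

The definition involves the prior only, and not $\nu_0$ or $\nu_1$.

**LEMMA 2.2.** *A limit of orderly priors is orderly.*

PROOF. Let $G^n\to G$. Property (O2) passes to the limit by continuity. For (O1), let $j$ be a leader for $G$ at $x$ and let $y>0$. Along a subsequence, a fixed arm $i$ is a leader for $G^n$ at $x+ye_j$. Then $i$ is a leader there for $G$, and $\psi_i(s,x+ye_j)=0$. By Lemma 2.1, $g_i=g_j$ almost surely, so $\psi_i=\psi_j$. Let $y\downarrow0$. □

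## 3. Covariance conditions and monotonicity

Call $G$ *nondegenerate* if its support is not contained in an affine hyperplane. The covariance matrix $C$ of $g$ under $G_x$ is then positive definite for every $x$.

For a nonempty set $A$ of arms and $j\notin A$, define
$$\beta=C_{AA}^{-1}C_{Aj},\qquad \tau=\mathbf 1^{\mathsf T}\beta,\qquad \rho=C_{jj}-C_{jA}\beta,$$
$$\sigma^2=(\mathbf 1^{\mathsf T}C_{AA}^{-1}\mathbf 1)^{-1},\qquad v=\sigma^2C_{AA}^{-1}\mathbf 1 .$$
Thus $\beta$ is the vector of coefficients in the linear regression of $g_j$ on $g_A$, and $\rho$ is the residual variance. The weights $v$ minimize $\operatorname{Var}(v\cdot g_A)$ subject to $\sum v_i=1$, and $\sigma^2$ is the minimum. With $B=A\cup\{j\}$, block inversion gives
$$(C_{BB}^{-1}\mathbf 1)_j=(1-\tau)/\rho. \tag{3.1}$$

**DEFINITION 3.1.** Let $A$ be a nonempty set of leaders at $x$, let $p$ be their common probability of being good, and let $j\notin A$. The pair $(A,j)$ satisfies *condition* (C) *at* $x$ if:

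(C1) $\tau\le1$ in case $j$ is also a leader;

(C2) $\tau(1-\tau)\sigma^2\le\rho+(1-p_j)(p-p_j)$.

The right side of (C2) is nonnegative. In particular, (C) holds whenever $\tau\le0$.

**LEMMA 3.1.** *If $G$ is nondegenerate and* (C) *holds for all such $x$, $A$ and $j$, then $G$ is orderly.*

PROOF. The function $\eta\mapsto\log Z(x-s\eta)$ has Hessian $s^2C$. It is therefore strongly convex on $\Sigma$, locally uniformly in $(s,x)$. Its minimizer is unique, and adding the variational inequalities at two parameter values shows that the minimizer is locally Lipschitz in $(s,x)$. Write $\xi=s\eta$ for the minimizing allocation.

We vary one parameter at a time and differentiate, which is possible almost everywhere. At a point of differentiability let $A=\{i:\xi_i>0\}$, and evaluate covariances at $x-\xi$. For $i\notin A$ we have $\xi_i'=0$, because $\xi_i$ is at its minimum value. For $i\in A$ we have $\bar p_i=\bar p$ on a neighborhood. Note also that $\partial_lp_i=C_{il}$.

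First vary $s$. Then $C_{AA}\xi_A'=-\bar p'\mathbf 1$ and $\mathbf 1^{\mathsf T}\xi_A'=1$, so $\xi_A'=v$. Apply (C1) and (3.1) to the pairs $(A\setminus\{i\},i)$ to obtain $v\ge0$; this is trivial if $|A|=1$. Hence $\xi$ is nondecreasing in $s$. If $j$ is the only leader at $x$, then $\xi_j>0$ for small $s$, and thus for all $s$. So $\psi_j(s,x)=0$. For a tied leader, apply this at $x+ye_j$, using Lemma 2.1, and let $y\downarrow0$. This proves (O1).

Now fix $s$ and vary $y$ in $x+ye_j$. The function $e^{-y}\psi_j$ is nonnegative and locally Lipschitz, so its derivative vanishes almost everywhere on its zero set. Where it is positive, $j\notin A$ and
$$C_{Aj}-C_{AA}\xi_A'=\bar p'\mathbf 1,\qquad \mathbf 1^{\mathsf T}\xi_A'=0.$$
These equations give
$$\bar p'=\tau\sigma^2,\qquad \xi_A'=\beta-\tau v,\qquad \bar p_j'=C_{jj}-C_{jA}\xi_A'=\rho+\tau^2\sigma^2 .$$
Since $\varphi'=\bar p_j\varphi$, it follows from (2.3) that
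$$(e^{-y}\psi_j)'=e^{-y}\varphi\,\big[\tau(1-\tau)\sigma^2-\rho-(1-\bar p_j)(\bar p-\bar p_j)\big].$$
This is nonpositive by (C2), which proves (O2). □

Because the $g_i$ are binary, the condition is automatic for small sets.

**LEMMA 3.2.** *For any nondegenerate prior,* (C) *holds whenever $|A|\le2$.*

PROOF. For any set $A$ of leaders put $Y=(\beta-\tau v)\cdot g_A$. The coefficients of $Y$ sum to zero and $C_{AA}v=\sigma^2\mathbf 1$, so $Y$ is uncorrelated with $v\cdot g_A$. Consequently
$$\operatorname{Cov}(g_j,Y)=\operatorname{Var}Y,\qquad \operatorname{Cov}(g_j,v\cdot g_A)=\tau\sigma^2,$$
$$\rho=p_j(1-p_j)-\operatorname{Var}Y-\tau^2\sigma^2 .$$
Substitution shows that (C2) is equivalent to
$$\operatorname{Var}Y\le p(1-p_j)-\tau\sigma^2=E[(1-g_j)\,v\cdot g_A]. \tag{3.2}$$

If $|A|=1$, then $Y=0$ and (3.2) holds. If in addition $j$ is a leader, then $\tau$ is a correlation coefficient, so (C1) holds.

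Let $A=\{1,2\}$. The two variances are equal, so $v=(\frac12,\frac12)$ and $Y$ is a multiple of $D=g_1-g_2$. We have $P(D=1)=P(D=-1)=\frac12ED^2$, and therefore $|E[(1-g_j)D]|\le\frac12ED^2$. Thus
$$\operatorname{Var}Y=\frac{(E[(1-g_j)D])^2}{ED^2}\le\tfrac12\big|E[(1-g_j)D]\big|\le E\Big[(1-g_j)\frac{g_1+g_2}{2}\Big],$$
which is (3.2). If $j$ is a leader, the three means and variances agree, and
$$2(1-\tau)\sigma^2=C_{jj}-C_{1j}-C_{2j}+C_{12}=E[(g_j-g_1)(g_j-g_2)].$$
The last product is nonnegative for binary variables. This proves (C1). □

**THEOREM 3.3.** *Suppose the arms are divided into one or more independent groups, and that the prior of each group is of one of the following kinds:*

(a) *a negatively correlated prior;*

(b) *an arbitrary prior on at most three arms;*

(c) *the law of a Markov chain $g_1,g_2,\dots$, not necessarily homogeneous;*

(d) *a prior proportional to $w(\sum g_i)e^{c\cdot g}$, with $w\ge0$ and $c$ a real vector.*

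*Then $G$ is orderly.*

PROOF. Each kind of prior is a limit of nondegenerate priors of the same kind. In (b), (c) and (d), make all probabilities or weights positive.

In (a), change each good arm to a bad one independently with probability $\varepsilon$. For the generating polynomial $f(y)=E\prod y_i^{g_i}$, Definition 2.1 says that $f\,\partial_i\partial_jf\le\partial_if\,\partial_jf$ on the positive orthant for $i\ne j$. The change replaces $f(y)$ by $f(\varepsilon\mathbf 1+(1-\varepsilon)y)$, which preserves this inequality. Replace any arm that is surely bad by an independent arm that is good with probability $\varepsilon$. The support now contains $0$ and all the unit vectors.

By Lemmas 2.2 and 3.1, it remains to verify (C) for these approximations. Consider first a single group.

(a) The matrix $C_{AA}$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse. Since $C_{Aj}\le0$, we obtain $\tau\le0$.

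(b) This follows from Lemma 3.2.

For the remaining cases we use the following reduction. If $\beta$ is supported on a nonempty $A'\subset A$, then (C) for $(A',j)$ implies (C) for $(A,j)$. Indeed, enlarging $A'$ to $A$ leaves $\tau$ and $\rho$ unchanged and cannot increase $\sigma^2$.

(c) Each $G_x$ is again a Markov chain. Let $A'$ consist of the nearest member of $A$ on each side of $j$, where there is one. If $i\in A$ lies beyond $l\in A'$, then the conditional mean of $g_i$ given $(g_{A'},g_j)$ is a function of $g_l$. It is affine because $g_l$ is binary. So the residual from regressing $g_j$ on $g_{A'}$ is uncorrelated with $g_i$. Hence $\beta$ is supported on $A'$, and Lemma 3.2 applies.

(d) The leaders have equal values of $c_i+x_i$, so $G_x$ is invariant under permutations of the leaders. Thus $\beta$ and $v$ have constant coordinates, $Y=0$ and (3.2) holds. If $j$ is a leader, the coordinates of $C_{BB}^{-1}\mathbf 1$ are equal and have positive sum. Then (3.1) gives (C1).

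With several groups, $\beta$ is supported on the members of $A$ in the group of $j$. These are leaders within that group, so the reduction applies. If there are none, then $\tau=0$. □

**REMARK.** The idea that static optimal allocations can be followed dynamically when they increase with the budget is classical in search theory [Stone (1975)]. Liang, Mu and Syrgkanis (2022) use it for correlated Gaussian sources of information. Here it yields (O1), which concerns only the first success. Property (O2) controls what happens afterwards. It plays the part of the monotonicity of the advantage function in Feldman (1962) and Samaranayake (1992).

## 4. The value function and the disadvantage of an arm

Fix $r>0$ and $0<z<1$. The distributions of all the variables $S(t)$ under $\pi$ are encoded in
$$J^\pi(r,z)=E^\pi\int_0^\infty e^{-rt}z^{S(t)}\,dt=E_Q\int_0^\infty e^{-rt}z^{S(t)}Z(X(t))\,dt .$$
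The operator associated with the use of arm $j$ under $Q$ is
$$L_jf(x)=-\partial_jf(x)+\sum_m\nu_0(m)\big[z^mf(x+ume_j)-f(x)\big]-rf(x).$$
Let $\gamma$ be the positive root of
$$\gamma=r+\sum_m\nu_0(m)(1-z^me^{-\gamma um}). \tag{4.1}$$
The root exists and is unique, because the right side is bounded, concave and positive on $[0,\infty)$. Define
$$\mu(dy)=\sum_m\nu_0(m)z^me^{-\gamma(um-y)}1_{\{0<y<um\}}\,dy,$$
and, for $i=0,1$,
$$M_i=\int e^{iy}\mu(dy),\qquad c_i=r+\sum_m\nu_i(m)(1-z^m).$$

The next lemma is a Wiener–Hopf factorization. Such factorizations were used for independent Lévy arms by Kaspi and Mandelbaum (1995).

**LEMMA 4.1.** *Let $f$ be continuously differentiable, with $f$ and $\partial_jf$ of order at most $e^y$ along each ray $x+ye_j$, $y\ge0$. Put $D_jf=\partial_jf+\gamma f$. Then*
$$L_jf(x)=-D_jf(x)+\int D_jf(x+ye_j)\,\mu(dy). \tag{4.2}$$
*Moreover,*
$$1-M_0=c_0/\gamma>0,\qquad 1-M_1=c_1/(1+\gamma)>0. \tag{4.3}$$

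PROOF. Substitute
$$f(x+he_j)=e^{-\gamma h}f(x)+\int_0^he^{-\gamma(h-y)}D_jf(x+ye_j)\,dy,$$
with $h=um$, into the definition of $L_j$, and use (4.1). This gives (4.2). Directly from the definition, $L_j1=-c_0$ and $L_je^{x_j}=-c_1e^{x_j}$. Comparison with (4.2) gives (4.3). □

Now put
$$F(x)=\int_0^\infty e^{-\gamma s}\varphi(s,x)\,ds,\qquad \Psi_j(x)=\int_0^\infty e^{-\gamma s}\psi_j(s,x)\,ds,$$
$$\kappa=\frac{c_1-c_0}{(1-M_0)(1-M_1)}=\gamma(1+\gamma)\Big(\frac1{c_0}-\frac1{c_1}\Big).$$
The candidate for the value function is
$$H=\Big(\frac1{c_1}-\frac{\kappa}{1+\gamma}\Big)Z+\kappa F .$$
Define the *disadvantage* of arm $j$ by
$$\Lambda_j(x)=\frac{c_1-c_0}{1-M_0}\Big\{\Psi_j(x)+\frac1{1-M_1}\int\big[e^y\Psi_j(x)-\Psi_j(x+ye_j)\big]\mu(dy)\Big\}. \tag{4.4}$$

**PROPOSITION 4.2.** *For every prior and every strategy $\pi$,*
$$J^\pi(r,z)=H(0)+E_Q\int_0^\infty e^{-rt}z^{S(t)}\sum_j\pi_j(t)\Lambda_j(X(t))\,dt. \tag{4.5}$$

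PROOF. Integrate (2.3) against $e^{-\gamma s}$ and use $\varphi(0+,x)=Z(x)$. This gives $D_jF=Z-\Psi_j$.

Write $Z=Z^0+Z^1$, where $Z^i$ collects the terms with $g_j=i$. Then $L_jZ=-c_0Z^0-c_1Z^1$, and by Lemma 4.1,
$$L_jF=-\frac{c_0}{\gamma}Z^0-\frac{c_1}{1+\gamma}Z^1+\Psi_j-\int\Psi_j(\,\cdot+ye_j)\,\mu(dy).$$
By the choice of $\kappa$, the coefficients of $Z^0$ and $Z^1$ in $L_jH$ both equal $-1$. Expanding (4.4) shows that the remaining terms add up to $\Lambda_j$. Thus
$$L_jH=-Z+\Lambda_j .$$

Apply Dynkin's formula under $Q$ to $e^{-rt}z^{S(t)}H(X(t))$. The functions $|H|$ and $|\partial_jH|$ are bounded by a constant multiple of $Z$. Also
$$\sum_m\nu_0(m)Z(x+ume_j)\le|\nu_1|Z(x),\qquad E_QZ(X(t))=1 .$$
Hence the compensated jumps form a martingale, the integrals converge absolutely, and the expected terminal term is $O(e^{-rt})$. Letting $t\to\infty$ gives (4.5). □

## 5. Optimality of the myopic rule

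We can now prove the main result.

**THEOREM 5.1.** *Let $G$ be orderly. In particular, $G$ may be any negatively correlated prior, or any other prior in Theorem 3.3. Let $\pi^*$ be a myopic strategy. Then for every strategy $\pi$,*
$$P^{\pi^*}(S(t)\ge n)\ge P^{\pi}(S(t)\ge n)\qquad\text{for all }t\ge0\text{ and all }n. \tag{5.1}$$
*The optimal distributions are determined by*
$$J^{\pi^*}(r,z)=\frac1{c_1}+\kappa\int_0^\infty e^{-\gamma s}\big[\varphi(s,0)-e^{-s}\big]\,ds. \tag{5.2}$$

PROOF. If $j$ is a leader at $x$, then (O1) and Lemma 2.1 give $\Psi_j(x+ye_j)=0$ for all $y\ge0$. So $\Lambda_j(x)=0$. By (4.5), $J^{\pi^*}=H(0)$, which is (5.2).

Let $\mathcal P$ be the class of finite functions of $(r,z)\in(0,\infty)\times(0,1)$ of the form
$$\int e^{-rt}z^n\,K(dt,dn),$$
where $K$ is a nonnegative measure on $[0,\infty)\times\{0,1,\dots\}$. This class is closed under products. It is also closed under sums and under mixtures with nonnegative weights free of $(r,z)$, provided the result is finite. We will show that
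$$\frac{J^\pi-J^{\pi^*}}{1-z}\in\mathcal P. \tag{5.3}$$

Consider a single bad arm used at full rate. Let $\zeta_s$ be the first time its coordinate $X$ reaches $-s$. By (4.1), $e^{-rt}z^{S(t)}e^{-\gamma X(t)}$ is a martingale. Since $X$ has no downward jumps, the martingale is bounded by $e^{\gamma s-rt}$ up to $\zeta_s$. Optional stopping gives
$$e^{-\gamma s}=E\big[e^{-r\zeta_s}z^{S(\zeta_s)};\ \zeta_s<\infty\big].$$
So $e^{-\gamma s}\in\mathcal P$ for every $s\ge0$, with a representing measure that is measurable in $s$. It follows that each of the following belongs to $\mathcal P$:

(i) the density of $\mu$ at any $y$, and hence $M_0$ and $M_1$;

(ii) $(1-M_i)^{-1}=\sum_{l\ge0}M_i^l$ for $i=0,1$, the series converging by (4.3);

(iii) $\Psi_j(x)$, because $\psi_j\ge0$;

(iv) $e^y\Psi_j(x)-\Psi_j(x+ye_j)$ for $y>0$, by (O2).

In addition,
$$\frac{c_1-c_0}{1-z}=\sum_m[\nu_1(m)-\nu_0(m)](1+z+\dots+z^{m-1})\in\mathcal P .$$
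By (4.4), $\Lambda_j(x)/(1-z)\in\mathcal P$ for every $x$. The strategy $\pi$ does not depend on $(r,z)$, so (4.5) gives (5.3).

On the other hand,
$$\frac{J^\pi-J^{\pi^*}}{1-z}=\sum_{n\ge0}z^n\int_0^\infty e^{-rt}\big[P^\pi(S(t)\le n)-P^{\pi^*}(S(t)\le n)\big]\,dt .$$
By uniqueness of power series and Laplace transforms, the expression in brackets is nonnegative for almost every $t$. It is right continuous in $t$, so (5.1) follows. □

Thus a myopic strategy is optimal for every horizon and every nondecreasing utility of the total, and it maximizes the expected reward for every nonincreasing discount function. By (5.2), the prior affects the value only through $\varphi(\cdot,0)$. This gives a monotonicity property of the value.

**COROLLARY 5.2.** *Let $G$ and $G'$ be orderly, with $\varphi_G(s,0)\le\varphi_{G'}(s,0)$ for all $s$. Under myopic play, $S(t)$ is stochastically at least as large for $G$ as for $G'$. In particular, a negatively correlated prior is at least as favorable as the independent prior with the same marginals.*

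PROOF. The preceding proof shows that $\kappa/(1-z)\in\mathcal P$. By (5.2), the difference $J_{G'}-J_G$ of the two myopic transforms, divided by $1-z$, lies in $\mathcal P$. Invert as before. If $G$ is negatively correlated, the mixed second derivatives of $\log Z$ are nonpositive. Hence $Z(-\xi)\le\prod_iZ(-\xi_ie_i)$ for $\xi\ge0$, which gives the last assertion. □

The next example shows that "three arms" cannot be replaced by "four arms" in these results, nor "Markov chain" by "Markov tree."

**EXAMPLE 5.1.** Let $g_4$ be $0$ or $1$ with equal probabilities. Given $g_4$, let each of $g_1,g_2,g_3$ independently agree with it with probability $7/8$. For $\eta=(\frac13,\frac13,\frac13,0)$ and $i\le3$,
$$p_i(-s\eta)=\tfrac12-\tfrac{17}{96}s+O(s^2),\qquad p_4(-s\eta)=\tfrac12-\tfrac{18}{96}s+O(s^2).$$
Fix a small $s>0$. The first three arms are the leaders at $-s\eta$, so $\eta$ solves (2.1) and $\psi_4(s,0)>0$. By continuity, $\psi_4(s,\varepsilon e_4)>0$ for small $\varepsilon>0$.

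Take the prior $G_{\varepsilon e_4}$. By (2.2), a strategy that maximizes $P(S(s)\ge1)$ gives no time in $[0,s]$ to arm 4 before the first success. But arm 4 is initially the only leader, so no myopic strategy satisfies (5.1).

**REMARK.** The same argument, with Lemma 2.1, shows that (O1) is necessary for (5.1) to hold under all the priors $G_x$. Necessity of (O2) is not claimed.

## 6. Stay-with-a-winner rule for Bernoulli arms

Now let time be discrete. A good arm succeeds with probability $a$ and a bad arm with probability $b$, where $0<b<a<1$. Let $S_n$ be the number of successes in $n$ trials. As in Berry and Fristedt (1985), $W(G;\mathbf A;\delta)$ is the worth of strategy $\delta$ for the discount sequence $\mathbf A=(\alpha_1,\alpha_2,\dots)$, and $V(G;\mathbf A)$ is the maximal worth.

The posteriors are again of the form $G_x$. The attainable points $x$ are dense when $\log(a/b)$ and $\log[(1-b)/(1-a)]$ have an irrational ratio. In that case Definition 2.1 is exactly Samaranayake's nonpositive covariance condition for all pairs of arms.

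Because a trial cannot be divided, the exact analogue of Theorem 5.1 is false.

**EXAMPLE 6.1.** Let exactly one of arms 1 and 2 be good, with equal probabilities. Let arm 3 be independently good with probability $\frac12+\varepsilon$. This prior is negatively correlated. When $\varepsilon=0$, the best chance of using a good arm at the second trial is $\frac12+\frac12(a-b)$ after starting with arm 1, and $\frac12+\frac14(a-b)$ after starting with arm 3. So for small $\varepsilon>0$, arm 3 is the unique optimal first choice for horizon 1 but is not optimal for horizon 2.

The next theorem shows that the cost of indivisibility is bounded, uniformly in the horizon and in $a$ and $b$.

**THEOREM 6.1.** *Let $G$ be orderly. There is a randomized strategy $\delta^*$, not depending on the horizon, that never leaves an arm after a success and satisfies*
$$P^{\delta^*}(S_{n+2k-2}\ge q)\ge P^{\delta}(S_n\ge q) \tag{6.1}$$
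*for every strategy $\delta$ and all $n$ and $q$. Consequently, for every nonincreasing summable discount sequence,*
$$W(G;\mathbf A;\delta^*)\ge V(G;\mathbf A)-2a(k-1)\alpha_1. \tag{6.2}$$

PROOF. Take $\nu_1(m)=a^m/m$ and $\nu_0(m)=b^m/m$, so that $u=\log(a/b)$. Inequality (5.1) is unaffected by the scale of time. Realize the continuous model as $S_i(t)=N_i(T_i(t))$, where, given $g$, the $N_i$ are independent compound Poisson processes with Lévy measures $\nu_{g_i}$.

Divide the outcomes of each Bernoulli arm into *runs*, each consisting of the successes before a failure together with that failure. For an arm with success probability $\theta$, a unit increment of $N_i$ has generating function
$$\exp\sum_m\frac{\theta^m}{m}(z^m-1)=\frac{1-\theta}{1-\theta z}.$$
This is also the generating function of the number of successes in a run. We may therefore identify $N_i(l)-N_i(l-1)$ with the number of successes in the $l$th run of arm $i$.

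On a unit interval, the likelihood ratio of good to bad depends only on the increment. So the conditional law of the path given the increment does not depend on $g$. A player who has observed $l$ runs on arm $i$ can thus generate $N_i$ on $[0,l]$ by auxiliary randomization.

Define $\delta^*$ as follows. Play one run on each arm. Simulate a myopic strategy $\pi^*$ on the generated paths. Whenever a clock $T_i$ first reaches a positive integer, play one more run on arm $i$ and extend $N_i$. This strategy plays only whole runs, so it stays with a winner.

Let $1\le q\le n$, the other cases being trivial, and put $\ell=n-q+k$. It suffices to consider nonrandomized $\delta$. Define a continuous strategy $\pi$ that gives a full unit of time to arm $i$ whenever $\delta$ begins a new run on that arm. The unit reveals the whole run, whose outcomes are then supplied to $\delta$ as it asks for them.

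Suppose $\delta$ obtains its $q$th success by trial $n$. At that moment it has completed at most $n-q$ runs and has at most $k$ unfinished ones. So $\pi$ obtains $q$ successes by time $\ell$. By Theorem 5.1,
$$P^\delta(S_n\ge q)\le P^\pi(S(\ell)\ge q)\le P^{\pi^*}(S(\ell)\ge q).$$

On the last event, almost surely $S(t)\ge q$ for some $t<\ell$. By simulated time $t$, the number of runs played by $\delta^*$ is
$$k+\sum_i\lfloor T_i(t)\rfloor\le k+\ell-1,$$
and these runs contain at least $q$ successes. The $q$th success of $\delta^*$ is therefore preceded by at most $k+\ell-2$ failures. It occurs by trial $q+k+\ell-2=n+2k-2$, which proves (6.1).

Sum (6.1) over $q$. Each extra trial succeeds with probability at most $a$, so
$$E^{\delta^*}S_n\ge E^\delta S_n-2a(k-1).$$
Since $W=\sum_n(\alpha_n-\alpha_{n+1})ES_n$, inequality (6.2) follows. □

For comparison, suppose there is one good arm in a uniformly random position, $b=\frac12$, and $a-b$ is a small multiple of $\sqrt{k/n}$. The optimal Bayes regret is then of order $\sqrt{kn}$ [Auer, Cesa-Bianchi, Freund and Schapire (2002)]. The regret of $\delta^*$ exceeds the optimum by less than $2k$, for this and every other negatively correlated prior.

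The last example shows why the arms are assumed to share their two possible values. Like the counterexample of Bradt, Johnson and Karlin (1956), it has an arm that is used for its information.

**EXAMPLE 6.2.** Let the success probabilities of three arms be $(0,\frac12+\varepsilon,\frac12)$ or $(\frac14,\frac12-\varepsilon,\frac12)$, with equal prior weights. All covariances between distinct arms are nonpositive at every stage. Take the horizon $n=\lfloor\varepsilon^{-2}/100\rfloor$ with $\varepsilon$ small.

If arm 1 is never used, the laws of the observations under the two hypotheses are within $\frac12$ in total variation, by Pinsker's inequality. The regret is then at least $n\varepsilon/4$. Using arm 1 first for a suitable multiple of $\log n$ trials gives regret $O(\log n)$. So every optimal strategy uses arm 1 with positive probability. It does not do so at the last stage, where arm 3 is better. After a success on arm 1 it must switch to arm 3. Thus negative correlation alone does not extend the two-armed stay-with-a-winner rule to three arms.
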